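\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Local Exponential $H^2$ Stabilization of a $2\times2$ Quasilinear Hyperbolic System by Backstepping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron, Vazquez, Krstic and Bastin showed that a linear backstepping feedback, applied at one end of the domain and completed by a dynamic extension, locally stabilizes a $2\times2$ quasilinear hyperbolic system with speeds of opposite signs. We give a shorter proof, under the smoothness and compatibility assumptions used in theirs. Let $z$ be the state and let $-d_1,-d_2$ be the two distinct negative poles of the extension. The extension drops out of the equations for $y=(\partial_t+d_1)(\partial_t+d_2)z$. One linear $L^2$ estimate for $y$, followed by the integration of two ODEs, shows that small solutions decay in $H^2$ at the rate $\min\{d_1,d_2\}$. Only the two kernels that enter the control law are used, and no inverse kernels are needed. Existence and uniqueness of the closed-loop solution are also proved.
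\end{abstract}

\section{Introduction}
This paper deals with the stabilization of a $2\times2$ quasilinear system of first-order hyperbolic PDEs by a control acting at one boundary. Such systems model open channels, gas pipelines and road traffic; see~\cite{book}. Our aim is a simple and complete proof of the main result of Coron, Vazquez, Krstic and Bastin~\cite[Theorem~4.1]{cvkb}. It states that the backstepping controller of the linearized system, with a suitable dynamic extension, makes the quasilinear system locally exponentially stable in $H^2$, at a rate that the designer can prescribe.

The proof in~\cite{cvkb} rewrites the nonlinear system in backstepping coordinates, using four direct and four inverse kernels of class $\mathcal C^2$. The resulting integro-differential equation is differentiated twice in time. A Lyapunov estimate is derived at each of the three levels, and each needs its own bounds on nonlocal nonlinear terms. The only other proof known to us is that of Hu, Vazquez, Di~Meglio and Krstic~\cite{hvdk}, who carry the same scheme over to $n\times n$ systems.

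Several related problems have been treated by other methods. Different controllers are designed in~\cite{cn}, for quasilinear systems without source terms, and in~\cite{sac}, by prediction. Bounded perturbations of linear systems that vanish in finite time are studied in~\cite{kl}. For Riemann shocks, nonlinear stability is deduced from linear stability in~\cite{fr}, using high-frequency damping estimates.

Our proof rests on two observations. First, it is simpler to differentiate in time \emph{before} applying the backstepping transformation. The nonlinear terms then remain pointwise products, and the transformation is only applied to a linear system with slightly perturbed speeds. Second, one combination of time derivatives is enough. If $z$ is the state and $-d_1,-d_2$ are the poles of the dynamic extension, we estimate only
\[
y=(\partial_t+d_1)(\partial_t+d_2)z .
\]
This operator annihilates the states of the extension, so $y$ solves a linear closed-loop system with quadratic forcing. The definition of $y$, read as a stable ODE in time, then gives back $z$, $z_t$ and $z_{tt}$, and hence the $H^2$ norm.

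The other ingredients are known. The controller, its kernel equations and the dynamic extension are those of~\cite{cvkb}. Exponentially weighted energies, adapted to the eigenvectors of the nonlinear system, are used in~\cite{cab,cba}, and time derivatives are used to measure the $H^2$ norm in~\cite{cvkb}. Transforming only the actuated component is an idea from~\cite{dvk}. Removing a signal by means of its annihilating polynomial is familiar from regulator theory~\cite{fw}. No result of these papers is assumed below.

We state the problem in Section~\ref{sect-prob} and prove the linear estimate in Section~\ref{sect-linear}. Section~\ref{sect-main} recalls the controller and states the theorem, which is proved in Section~\ref{sect-proof}. Section~\ref{sect-concl} contains closing comments. Appendix~\ref{app-kernel} solves the kernel equations. Appendix~\ref{app-local} proves local existence for the closed loop, a step that is left implicit in~\cite{cvkb} and is independent of the stability argument.

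\section{Problem statement}\label{sect-prob}
We study the system
\begin{gather}
z_t+\Lambda(z,x)z_x+f(z,x)=0,\qquad x\in[0,1],\ t\geq0,\label{eq-z}\\
z_1(0,t)=G_0(z_2(0,t)),\qquad z_2(1,t)=U(t),\label{eq-bc}
\end{gather}
with state $z=(z_1,z_2)^T$, initial condition $z_0$ and control $U$. The assumptions are the following.
\begin{itemize}
\item[(H1)] The matrix $\Lambda$ is of class $\mathcal C^2$, and $\Lambda_0(x):=\Lambda(0,x)=\diag(\epsilon_1(x),-\epsilon_2(x))$ with $\epsilon_1,\epsilon_2>0$.
\item[(H2)] The functions $f,f_z,f_{zz},f_x$ are continuous, $f(0,x)=0$, and $|f_x(z,x)|\leq C|z|$ for small $z$. The entries $f_{ij}(x)$ of $f_z(0,x)$ are of class $\mathcal C^1$.
\item[(H3)] The function $G_0$ is twice differentiable, $G_0''$ is bounded near $0$, and $G_0(0)=0$.
\end{itemize}
These are the assumptions of~\cite{cvkb}. The conditions on $f_x$ and on the size of $G_0''$ are not listed in its Section~2, but they are used in its Appendix~B and Section~5.4. We put $q=G_0'(0)$, which may be zero.

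We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms in $x$, and we set
\[
\Omega_T=[0,1]\times[0,T],\qquad \mathcal E_T=\mathcal C([0,T];H^1)\cap\mathcal C^1([0,T];L^2).
\]
\emph{Solutions} of (\ref{eq-z})--(\ref{eq-bc}) on $[0,T]$ are taken in $\mathcal C([0,T];H^2)\cap\mathcal C^1([0,T];H^1)$. In particular they belong to $\mathcal C^1(\Omega_T)$.

The eigenvalues of $\Lambda_0$ are simple. Hence there are $\eta_0,\epsilon_0>0$ such that, for $|z|\leq\eta_0$, the matrix $\Lambda(z,x)$ has eigenvalues $\lambda_1\geq\epsilon_0$ and $\lambda_2\leq-\epsilon_0$, with left eigenvectors
\[
\ell_1=(1,\,l_1),\qquad \ell_2=(l_2,\,1).
\]
The $\lambda_i$ and $l_i$ are $\mathcal C^2$ functions of $(z,x)$, and $l_i(0,x)=0$. We take $\eta_0\le1$ so small that, for $|z|\leq\eta_0$, the bounds in (H2) and (H3) hold and $|l_1|$, $|l_2|$, $|l_2G_0'(z_2)|$ are at most $1/2$.

\section{Stabilization of linear systems with perturbed speeds}\label{sect-linear}
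\subsection{Kernel equations}
Given $c_1,c_2\in\mathcal C^1([0,1])$, let
\[
S(x)=\begin{pmatrix}0&c_1(x)\\ c_2(x)&0\end{pmatrix}.
\]
The control kernels of~\cite{cvkb} form a row vector $\kappa=(K^{vu},K^{vv})$ on $\mathcal T=\{(x,\xi):0\leq\xi\leq x\leq1\}$, defined by
\begin{gather}
\epsilon_2(x)\kappa_x=\big(\kappa\,\Lambda_0(\xi)\big)_\xi+\kappa\, S(\xi),\label{eq-k1}\\
K^{vu}(x,x)=-\frac{c_2(x)}{\epsilon_1(x)+\epsilon_2(x)},\qquad
\epsilon_2(0)K^{vv}(x,0)=q\,\epsilon_1(0)K^{vu}(x,0).\label{eq-k2}
\end{gather}
By Lemma~\ref{lem-kernel}, these equations have a unique solution in $\mathcal C^1(\mathcal T)$.

\subsection{The $L^2$ estimate}
Let $z\in\mathcal C^1(\Omega_T)$ be a given function and put $A(x,t)=\Lambda(z(x,t),x)$. Consider the linear system
\begin{gather}
y_t+Ay_x=Sy+h,\label{eq-y}\\
y_1(0,t)=Q(t)y_2(0,t)+g(t),\qquad y_2(1,t)=\int_0^1\kappa(1,\xi)y(\xi,t)\,d\xi,\label{eq-ybc}
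\end{gather}
where $h$ and $g$ are square integrable.

\begin{proposition}\label{pr-linear}
Assume {\rm(H1)}. For every $\nu>0$ there are $\eta\in(0,\eta_0]$ and $C_\nu>0$, independent of $T$, with the following property. If $|z|+|z_x|+|z_t|\leq\eta$ and $|Q-q|\leq\eta$, then every $y\in\mathcal E_T$ satisfying {\rm(\ref{eq-y})--(\ref{eq-ybc})} obeys, for $0\le t\le T$,
\begin{equation}\label{eq-linest}
\|y(t)\|^2\leq C_\nu\e^{-\nu t}\|y(0)\|^2+C_\nu\int_0^t\e^{-\nu(t-s)}\big(\|h(s)\|^2+g(s)^2\big)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Evaluate $\lambda_i$ and $\ell_i$ at $(z(x,t),x)$, and define
\[
J=\int_0^x\kappa(x,\xi)y(\xi,t)\,d\xi,\qquad u=\ell_1y,\qquad \beta=\ell_2y-J,
\]
\[
V=\int_0^1\big(\e^{-\mu x}u^2+B\e^{\mu x}\beta^2\big)\,dx ,
\]
where $\mu>0$ and $B\geq1$ will be chosen later. In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $\mu$, $B$, $\eta$ or $T$. Each of $A-\Lambda_0$, $\lambda_2+\epsilon_2$, $l_1$, $l_2$ comes from a $\mathcal C^2$ function of $(z,x)$ that vanishes at $z=0$. Each is therefore $O(\eta)$ in $\mathcal C^1(\Omega_T)$.

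\emph{Step 1: transport equations.} Since $\ell_iA=\lambda_i\ell_i$,
\begin{equation}\label{eq-char}
(\partial_t+\lambda_i\partial_x)(\ell_iy)=\ell_i(Sy+h)+(\partial_t\ell_i+\lambda_i\partial_x\ell_i)y=(Sy)_i+O(\eta|y|+|h|).
\end{equation}
Inserting (\ref{eq-y}) in $J_t$ and integrating by parts once gives
\begin{align*}
J_t+\lambda_2J_x={}&\kappa(x,x)(\lambda_2I-A)y+\kappa(x,0)A(0,t)y(0,t)\\
&+\int_0^x\big[\lambda_2(x,t)\kappa_x+(\kappa A)_\xi+\kappa S\big]y\,d\xi+\int_0^x\kappa h\,d\xi .
\end{align*}
On the right, replace $A$ by $\Lambda_0$ and $\lambda_2$ by $-\epsilon_2$. This changes each coefficient by $O(\eta)$. The bracket then vanishes by (\ref{eq-k1}). By (\ref{eq-k2}), the first term becomes $c_2y_1=(Sy)_2$, and the second becomes
\[
\epsilon_1(0)K^{vu}(x,0)\big(y_1(0,t)-qy_2(0,t)\big)=O(\eta|y(0,t)|+|g|).
\]
Thus $(Sy)_2$ cancels in the equation for $\beta$. Setting $R_1=u_t+\lambda_1u_x$ and $R_2=\beta_t+\lambda_2\beta_x$, we obtain from (\ref{eq-char})
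\begin{equation}\label{eq-R12}
|R_1|\leq C(|y|+|h|),\qquad \|R_2\|\leq C\big(\eta\|y\|+\eta|y(0,t)|+\|h\|+|g|\big).
\end{equation}

\emph{Step 2: norms and boundary values.} We have $|y|\leq C(|u|+|\beta|+\int_0^x|y|\,d\xi)$. By Gronwall's inequality in $x$, $|y|^2\leq C(u^2+\beta^2)+C\int_0^x(u^2+\beta^2)\,d\xi$. Since $\e^{-\mu x}\leq\e^{-\mu\xi}$ for $\xi\leq x$, it follows that
\begin{equation}\label{eq-yV}
\e^{-\mu}\|y\|^2\leq\int_0^1\e^{-\mu x}|y|^2dx\leq CV .
\end{equation}
Conversely, $V\leq CB\e^\mu\|y\|^2$. By (\ref{eq-ybc}), we have $\beta=(1+l_2Q)y_2+l_2g$ at $x=0$, and $\beta=l_2y_1=l_2(u-l_1J)$ at $x=1$. For small $\eta$ this gives
\begin{equation}\label{eq-traces}
|u(0,t)|+|y(0,t)|\leq C\big(|\beta(0,t)|+|g|\big),\qquad |\beta(1,t)|\leq C\eta\big(|u(1,t)|+\|y\|\big).
\end{equation}

\emph{Step 3: decay of $V$.} As $u,\beta\in\mathcal E_T$, we may differentiate $V$ and integrate by parts:
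\begin{align*}
\dot V={}&\int_0^1\Big[(\partial_x\lambda_1-\mu\lambda_1)\e^{-\mu x}u^2+(\partial_x\lambda_2+\mu\lambda_2)B\e^{\mu x}\beta^2\Big]dx\\
&+2\int_0^1\e^{-\mu x}uR_1\,dx+2\int_0^1B\e^{\mu x}\beta R_2\,dx-\Big[\lambda_1\e^{-\mu x}u^2+\lambda_2B\e^{\mu x}\beta^2\Big]_{x=0}^{x=1}.
\end{align*}
The first term is at most $(C-\epsilon_0\mu)V$. The second is at most $C(V+\|h\|^2)$, by (\ref{eq-R12}) and (\ref{eq-yV}). The third is at most $V+B\e^\mu\|R_2\|^2$. The boundary term is at most
\[
Cu(0,t)^2-\epsilon_0B\beta(0,t)^2-\epsilon_0\e^{-\mu}u(1,t)^2+CB\e^\mu\beta(1,t)^2 .
\]
Put $\omega=B\e^{2\mu}\eta^2$. Using (\ref{eq-R12})--(\ref{eq-traces}), we arrive at
\begin{align*}
\dot V\leq{}&(C+C\omega-\epsilon_0\mu)V+(C+C\omega-\epsilon_0B)\beta(0,t)^2\\
&+(C\omega-\epsilon_0)\e^{-\mu}u(1,t)^2+CB\e^\mu\big(\|h\|^2+g^2\big).
\end{align*}
Take $\mu=(2C+\nu)/\epsilon_0$ and $B=1+2C/\epsilon_0$. Then take $\eta$ so small that $\omega\leq\min\{1,\epsilon_0/C\}$. We get $\dot V\leq-\nu V+CB\e^\mu(\|h\|^2+g^2)$, and (\ref{eq-linest}) follows because $V$ is equivalent to $\|y\|^2$.
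\end{proof}

\section{The backstepping controller for the nonlinear system}\label{sect-main}
We now recall the control law of~\cite{cvkb}. Let $\Phi=\diag(\varphi_1,\varphi_2)$ and $c_1,c_2$ be given by
\begin{equation}\label{eq-phi}
\begin{gathered}
\varphi_1(x)=\exp\Big(\int_0^x\frac{f_{11}}{\epsilon_1}\,d\xi\Big),\qquad
\varphi_2(x)=\exp\Big(-\int_0^x\frac{f_{22}}{\epsilon_2}\,d\xi\Big),\\
c_1=-f_{12}\,\varphi_1/\varphi_2,\qquad c_2=-f_{21}\,\varphi_2/\varphi_1 .
\end{gathered}
\end{equation}
Let $\kappa$ be the corresponding solution of (\ref{eq-k1})--(\ref{eq-k2}), and define the row vector $k(\xi)=\kappa(1,\xi)\Phi(\xi)/\varphi_2(1)$. The controller is
\begin{equation}\label{eq-U}
U(t)=\int_0^1k(\xi)z(\xi,t)\,d\xi+a(t)+b(t),\qquad \dot a=-d_1a,\qquad \dot b=-d_2b,
\end{equation}
where $d_1\neq d_2$ are positive design parameters. With the notation
\[
P(\psi)=\psi_2(1)-\int_0^1k(\xi)\psi(\xi)\,d\xi ,
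\]
the boundary condition at $x=1$ reads $P(z(t))=a(t)+b(t)$.

By (\ref{eq-z}), the initial value of $z_t$ is $p_0=-\Lambda(z_0,x)z_0'-f(z_0,x)$. For a solution to exist, the boundary conditions and their time derivatives must hold at $t=0$. At $x=0$ this gives the compatibility conditions
\begin{equation}\label{eq-cc}
z_{0,1}(0)=G_0(z_{0,2}(0)),\qquad p_{0,1}(0)=G_0'(z_{0,2}(0))\,p_{0,2}(0).
\end{equation}
At $x=1$ it gives $a(0)+b(0)=P(z_0)$ and $-d_1a(0)-d_2b(0)=P(p_0)$, that is,
\begin{equation}\label{eq-ab}
a(0)=-\frac{P(p_0)+d_2P(z_0)}{d_1-d_2},\qquad b(0)=\frac{P(p_0)+d_1P(z_0)}{d_1-d_2}.
\end{equation}

\begin{theorem}\label{thm-main}
Assume {\rm(H1)--(H3)}. Let $d_1,d_2>0$ be distinct, and put $d=\min\{d_1,d_2\}$. There are $\delta>0$ and $c\geq1$ with the following property. If $z_0\in H^2$ satisfies {\rm(\ref{eq-cc})} and $\|z_0\|_{H^2}\leq\delta$, and $a(0),b(0)$ are given by {\rm(\ref{eq-ab})}, then the closed-loop system {\rm(\ref{eq-z}), (\ref{eq-bc}), (\ref{eq-U})} has a unique solution for all $t\geq0$, and
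\begin{equation}\label{eq-main}
\|z(t)\|_{H^2}\leq c\,\e^{-dt}\|z_0\|_{H^2}.
\end{equation}
In particular, for every $\lambda>0$, any choice of distinct $d_1,d_2\geq\lambda/2$ yields
\begin{equation}\label{eq-main2}
\|z(t)\|_{H^2}^2+a(t)^2+b(t)^2\leq c^2\e^{-\lambda t}\big(\|z_0\|_{H^2}^2+a(0)^2+b(0)^2\big).
\end{equation}
\end{theorem}

\begin{remark}
Inequality (\ref{eq-main2}) is the conclusion of~\cite[Theorem~4.1]{cvkb}. The requirement $d_1,d_2\geq\lambda/2$ is not written there, but it is necessary. Indeed, $a(t)=\e^{-d_1t}a(0)$ and $b(t)=\e^{-d_2t}b(0)$, and both initial values are in general nonzero. If $P(z_0)=P(p_0)=0$, then $a=b=0$ for all choices of $d_1,d_2$. For such data the theorem gives every rate $\lambda$ with the static feedback alone, with $\delta$ and $c$ depending on $\lambda$.
\end{remark}

\begin{remark}
Formulas (\ref{eq-phi}) and (\ref{eq-ab}) correct three misprints in the arXiv version of~\cite{cvkb}. These are the sign in the exponent of $\varphi_2$, the omitted ratios $\varphi_i/\varphi_j$ in $c_1,c_2$ (for both, compare~\cite[Section~3]{hvdk}), and the sign of the quantity called $P_2(z_0)$ there, which should be $P(p_0)$.
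\end{remark}

\section{Proof of Theorem~\ref{thm-main}}\label{sect-proof}
\subsection{Preliminaries}\label{sect-prelim}
The variable $\bar z=\Phi z$ solves a system of the form (\ref{eq-z})--(\ref{eq-bc}), with the same $G_0$ and with
\[
\bar\Lambda=\Phi\,\Lambda(\Phi^{-1}\bar z,x)\,\Phi^{-1},\qquad \bar f=\Phi f(\Phi^{-1}\bar z,x)-\bar\Lambda\,\Phi'\Phi^{-1}\bar z .
\]
Since $\Phi\in\mathcal C^2$, assumptions (H1)--(H3) are preserved and the $H^2$ norms of $z$ and $\bar z$ are equivalent. The states $a,b$ are multiplied by $\varphi_2(1)$. By (\ref{eq-phi}), the Jacobian of $\bar f$ at $\bar z=0$ is $-S$. We may therefore assume from now on that
\[
f_z(0,x)=-S(x),\qquad k=\kappa(1,\cdot).
\]

Let $z$ be a closed-loop solution on $[0,T]$, and set
\[
p=z_t,\qquad A=\Lambda(z,x),\qquad N(t)=\|z(t)\|_{H^2},\qquad M=M(T)=\max_{0\leq t\leq T}\e^{dt}N(t).
\]
Suppose for the moment that $M\leq\eta_1$, where $\eta_1\leq1$ is small enough to ensure $|z|\leq\eta_0$. Below, $C$ depends only on the system and on $d_1,d_2$. Equation (\ref{eq-z}) shows that $p\in\mathcal E_T$ and that
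\begin{equation}\label{eq-three}
\begin{gathered}
p=-Az_x-f,\qquad p_t=-Ap_x-A_tz_x-f_zp,\\
p_x=-Az_{xx}-A_xz_x-f_zz_x-f_x .
\end{gathered}
\end{equation}
Here $A_t=\Lambda_z[p]$ and $A_x=\Lambda_x+\Lambda_z[z_x]$, where brackets denote directional derivatives. Together with the embedding $H^1\subset L^\infty$, these identities give
\begin{equation}\label{eq-upper}
\|z\|_\infty+\|z_x\|_\infty+\|p\|_\infty+\|p_x\|+\|p_t\|\leq CN .
\end{equation}
Since $A^{-1}$ is bounded, we can also solve them in turn for $z_x$, $p_x$ and $z_{xx}$, and get
\begin{equation}\label{eq-lower}
N\leq C\big(\|z\|+\|p\|+\|p_t\|\big).
\end{equation}
Put $v(t)=z_2(0,t)$ and $Q=G_0'(v)$. By (\ref{eq-upper}), we can fix $\eta_1$ so small that $z$ and $Q$ satisfy the hypotheses of Proposition~\ref{pr-linear} with $\nu=5d$.

\subsection{Analyzing the decay of $(\partial_t+d_1)(\partial_t+d_2)z$}
Let $w=p+d_2z\in\mathcal E_T$ and $y=w_t+d_1w$. By (\ref{eq-three}) and the boundary conditions,
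\begin{equation}\label{eq-w}
w_t+Aw_x=Sw+R,\qquad w_1(0,t)=Qw_2(0,t)+\rho,\qquad P(w)=(d_2-d_1)a,
\end{equation}
where
\[
R=-\Lambda_z[p]z_x-(f_z+S)p-d_2(f+Sz),\qquad \rho=d_2\big(G_0(v)-G_0'(v)v\big).
\]
The time derivatives of these terms are $\dot\rho=-d_2G_0''(v)v\dot v$ and
\[
R_t=-\Lambda_{zz}[p,p]z_x-\Lambda_z[p_t]z_x-\Lambda_z[p]p_x-f_{zz}[p,p]-(f_z+S)(p_t+d_2p).
\]
Since $|f_z+S|\leq C|z|$ and $|f+Sz|\leq C|z|^2$, estimate (\ref{eq-upper}) gives
\begin{equation}\label{eq-quad}
\|R\|+\|R_t\|+|\rho|+|\dot\rho|\leq CN^2,\qquad \|A_t\|_\infty+|\dot Q|+\|w\|_{H^1}\leq CN .
\end{equation}

We want to apply $\partial_t+d_1$ to (\ref{eq-w}). As $y$ is only square integrable in $x$, we use instead, for $0<\tau<\min\{1,T\}$, the difference quotient
\[
D_\tau\psi(t)=\frac{\e^{d_1\tau}\psi(t+\tau)-\psi(t)}{\tau}=\frac1\tau\int_0^\tau\e^{d_1s}(\psi_t+d_1\psi)(t+s)\,ds .
\]
Note that $D_\tau a=0$. Hence $D_\tau w\in\mathcal E_{T-\tau}$ solves (\ref{eq-y})--(\ref{eq-ybc}) with
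\begin{align*}
h&=D_\tau R-\e^{d_1\tau}\,\frac{A(t+\tau)-A(t)}{\tau}\,w_x(t+\tau),\\
g&=D_\tau\rho+\e^{d_1\tau}\,\frac{Q(t+\tau)-Q(t)}{\tau}\,w_2(0,t+\tau).
\end{align*}
By (\ref{eq-quad}), $\|h(t)\|+|g(t)|\leq C\max_{[t,t+\tau]}N^2\leq CM^2\e^{-2dt}$, uniformly in $\tau$. Proposition~\ref{pr-linear} with $\nu=5d$ therefore gives
\[
\|D_\tau w(t)\|^2\leq C\big(\|D_\tau w(0)\|^2+M^4\big)\e^{-4dt}.
\]
As $\tau\to0$, $D_\tau w(t)\to y(t)$ in $L^2$ for each $t<T$. Moreover $y\in\mathcal C([0,T];L^2)$ and $\|y(0)\|\leq CN(0)$. We conclude that
\begin{equation}\label{eq-ydecay}
\|y(t)\|\leq C\big(N(0)+M^2\big)\e^{-2dt},\qquad 0\leq t\leq T .
\end{equation}

\subsection{Proof of $H^2$ stability}
The definition of $y$ can be read in two ways:
\[
(\partial_t+d_1)(p+d_2z)=y,\qquad (\partial_t+d_2)(p+d_1z)=y .
\]
Integrating these ODEs and using (\ref{eq-ydecay}), we find for $i=1,2$
\[
\|(p+d_iz)(t)\|\leq C\e^{-dt}N(0)+\int_0^t\e^{-d(t-s)}\|y(s)\|\,ds\leq C\big(N(0)+M^2\big)\e^{-dt}.
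\]
Because $d_1\neq d_2$, each of $z$, $p$, $p_t$ is a linear combination of $p+d_1z$, $p+d_2z$ and $y$. By (\ref{eq-lower}), there is thus a constant $C_*\geq1$, independent of $T$, such that
\[
M(T)\leq C_*\big(N(0)+M(T)^2\big)\qquad\text{whenever } M(T)\leq\eta_1 .
\]
Let $\eta_2=\min\{\eta_1,1/(2C_*)\}$ and $N(0)\leq\delta<\eta_2/(2C_*)$. Then $M(T)\leq\eta_2$ implies $M(T)\leq2C_*N(0)<\eta_2$. The function $M$ is continuous and $M(0)<\eta_2$, so $M$ never reaches $\eta_2$. Hence every solution satisfies (\ref{eq-main}), with $c=2C_*$, for as long as it exists.

It remains to check existence and uniqueness. Let $T_0,\delta_0$ be given by Proposition~\ref{pr-local}, and reduce $\delta$ so that $c\delta\leq\delta_0$. At every time, the state of a solution satisfies (\ref{eq-cc}) and (\ref{eq-ab}), and $\|z(t)\|_{H^2}\le\delta_0$ by (\ref{eq-main}). The solution can therefore be continued indefinitely, in steps of length $T_0$.

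If $z$ and $\tilde z$ are solutions with the same data, then $z-\tilde z$ solves (\ref{eq-y})--(\ref{eq-ybc}) with zero initial value, $g=0$ and $\|h\|\leq C\|z-\tilde z\|$. Here $Q$ is the mean of $G_0'$ between $z_2(0,t)$ and $\tilde z_2(0,t)$. Both solutions are small by (\ref{eq-main}), so (\ref{eq-linest}) and Gronwall's inequality give $z=\tilde z$. Finally, (\ref{eq-main2}) follows from (\ref{eq-main}) and the explicit form of $a$ and $b$. \qed

\section{Concluding remarks}\label{sect-concl}
We have derived the local $H^2$ stabilization theorem of~\cite{cvkb} from one weighted $L^2$ estimate for a linear system. The nonlinear terms enter the decay estimate only through the product bounds (\ref{eq-quad}). The argument uses two kernels instead of eight, and it does not distinguish between $q=0$ and $q\neq0$. It differentiates the kernels only once, which is the regularity that the assumption $f_{ij}\in\mathcal C^1$ provides. The rate it yields, $\min\{d_1,d_2\}$, is the best possible for the full state $(z,a,b)$.

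\appendix
\section{Well-posedness of the kernel equations}\label{app-kernel}
As in~\cite{cvkb}, we integrate along characteristics. Using them as coordinates shortens the argument.

\begin{lemma}\label{lem-kernel}
If $\epsilon_i,c_i\in\mathcal C^1([0,1])$, $\epsilon_i>0$ and $q\in\mathbb R$, then {\rm(\ref{eq-k1})--(\ref{eq-k2})} has a unique solution in $\mathcal C^1(\mathcal T)$.
\end{lemma}

\begin{proof}
Let $\phi_i(x)=\int_0^xd\xi/\epsilon_i(\xi)$, and introduce the coordinates
\[
X=\phi_2(x)+\phi_1(\xi),\qquad Y=\phi_2(x)-\phi_2(\xi).
\]
They map $\mathcal T$ diffeomorphically onto a subset of $\Delta=\{0\leq Y\leq X\leq\phi_1(1)+\phi_2(1)\}$. The sides $\xi=x$ and $\xi=0$ go into $Y=0$ and $X=Y$. Since $X-Y=\phi_1(\xi)+\phi_2(\xi)$, we can define $\mathcal C^1$ functions $\alpha_1,\alpha_2$ by
\[
\alpha_1(X-Y)=\frac{\epsilon_2c_1}{\epsilon_1+\epsilon_2}(\xi),\qquad \alpha_2(X-Y)=\frac{\epsilon_1c_2}{\epsilon_1+\epsilon_2}(\xi).
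\]
For $m=\epsilon_1(\xi)K^{vu}$ and $n=\epsilon_2(\xi)K^{vv}$, equation (\ref{eq-k1}) becomes $m_Y=\alpha_2n$ and $n_X=\alpha_1m$. Together with (\ref{eq-k2}), this is equivalent to
\begin{align}
m(X,Y)&=-\alpha_2(X)+\int_0^Y\alpha_2(X-s)\,n(X,s)\,ds,\label{eq-m}\\
n(X,Y)&=q\,m(Y,Y)+\int_Y^X\alpha_1(s-Y)\,m(s,Y)\,ds.\label{eq-n}
\end{align}
Equip $\mathcal C(\Delta)$ with the norm $|m|_\theta=\max_\Delta\e^{-\theta Y}|m|$. If $n$ is defined by (\ref{eq-n}), then $|n|_\theta\leq C|m|_\theta$, and the integral in (\ref{eq-m}) has norm at most $C|n|_\theta/\theta$, with $C$ independent of $\theta$. For large $\theta$, the contraction principle gives a unique continuous solution.

By (\ref{eq-n}), $n_X$ is continuous. Then (\ref{eq-m}) shows that $m\in\mathcal C^1$, and (\ref{eq-n}) shows that $n\in\mathcal C^1$. Finally, the paths of integration issued from a point in the image of $\mathcal T$ stay in that image, because $x$ decreases along them. The same contraction therefore gives uniqueness on $\mathcal T$.
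\end{proof}

\section{Local existence for the closed-loop system}\label{app-local}
We follow the classical method of solving a diagonal system for the derivatives of the state~\cite{cl,ly}. For $\mathcal C^1$ solutions of diagonal systems with nonlocal boundary conditions, see~\cite{cn}. We use the norm $\|r\|_{\mathcal E_T}=\max_t(\|r\|_{H^1}+\|r_t\|)$ and begin with a scalar equation.

\begin{lemma}\label{lem-transport}
Let $T\leq1$. Let $\lambda,\lambda_t$ be continuous on $\Omega_T$, with $1/c_0\leq\lambda\leq c_0$ and $|\lambda_t|\leq c_0$. Let $H,H_t\in L^2(\Omega_T)$, $r_0\in H^1(0,1)$ and $\gamma\in H^1(0,T)$, with $\gamma(0)=r_0(0)$. Then the problem
\[
r_t+\lambda r_x=H,\qquad r(\cdot,0)=r_0,\qquad r(0,\cdot)=\gamma
\]
has a unique solution in $H^1(\Omega_T)$. It belongs to $\mathcal E_T$, and
\[
\|r\|_{\mathcal E_T}+\|r_t(1,\cdot)\|_{L^2(0,T)}\leq C\big(\|r_0\|_{H^1}+\|\dot\gamma\|_{L^2(0,T)}+\|H(\cdot,0)\|+\|H_t\|_{L^2(\Omega_T)}\big),
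\]
where $C$ depends only on $c_0$. If $T<1/c_0$, then $r(1,\cdot)$ does not depend on $\gamma$.
\end{lemma}

\begin{proof}
When $H=0$ we have $(r^2/\lambda)_t+(r^2)_x=(1/\lambda)_t\,r^2$, so uniqueness follows from Gronwall's inequality.

For existence, extend $\lambda$ to $t<0$ so that its hypotheses hold with $2c_0$ in place of $c_0$. Extend $F=H/\lambda$ to $t<0$ by $F(x,0)$. For $0\leq\xi\leq x$, let $\sigma(\xi;x,t)$ solve $\partial_\xi\sigma=1/\lambda(\xi,\sigma)$ with $\sigma(x;x,t)=t$. Then $\sigma$ is of class $\mathcal C^1$, with
\[
\sigma_t=\exp\int_\xi^x\frac{\lambda_t}{\lambda^2}\big(s,\sigma(s;x,t)\big)\,ds,\qquad \sigma_x=-\frac{\sigma_t}{\lambda(x,t)} .
\]
Hence $\sigma_t$ and $-\sigma_x$ lie between two positive constants. Extend $\gamma$ to negative times by
\[
\gamma(\sigma(0;x,0))=r_0(x)-\int_0^xF(\xi,0)\,d\xi .
\]
The extended function is in $H^1$, because $\gamma(0)=r_0(0)$. Now define
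\begin{equation}\label{eq-r}
r(x,t)=\gamma(\sigma(0;x,t))+\int_0^xF(\xi,\sigma(\xi;x,t))\,d\xi .
\end{equation}
This function has the required initial and boundary values.

If the extended $\gamma$ and $F$ are smooth, then (\ref{eq-r}) is a $\mathcal C^1$ solution of $r_x=F-r_t/\lambda$, and
\[
r_t=\big(\dot\gamma(\sigma)\,\sigma_t\big)\big|_{\xi=0}+\int_0^xF_t(\xi,\sigma)\,\sigma_t\,d\xi .
\]
Apply the Cauchy--Schwarz inequality, and take $\sigma$ as the variable of integration in place of $x$ or of $t$. This bounds both $\max_t\|r_t\|$ and $\|r_t(1,\cdot)\|_{L^2}$ by $C(\|\dot\gamma\|_{L^2}+\|F_t\|_{L^2})$. The equation then bounds $r_x$. By linearity and density, these bounds and the property $r\in\mathcal E_T$ extend to $\gamma\in H^1$ and $F,F_t\in L^2$. This gives the stated estimate. Finally, $\sigma(0;1,t)<0$ for $t<1/c_0$, which proves the last claim.
\end{proof}

\begin{proposition}\label{pr-local}
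Assume {\rm(H1)--(H3)} and fix distinct $d_1,d_2>0$. There are $T_0,\delta_0>0$ such that the closed-loop system has a solution on $[0,T_0]$ whenever $\|z_0\|_{H^2}\leq\delta_0$ and {\rm(\ref{eq-cc})}, {\rm(\ref{eq-ab})} hold.
\end{proposition}

\begin{proof}
\emph{Step 1: the equation for $z_t$.} Let $L(z,x)$ be the matrix with rows $\ell_1,\ell_2$, and let $D=\diag(\lambda_1,\lambda_2)$, so that $L\Lambda=DL$. For small $p\in\mathcal E_T$, put
\begin{equation}\label{eq-zp}
z=z_0+\int_0^tp\,ds,\qquad E=p+\Lambda(z,x)z_x+f(z,x).
\end{equation}
The chain rule gives
\begin{equation}\label{eq-id}
(Lp)_t+D(Lp)_x=LE_t+\Gamma(x,z,p,z_x),
\end{equation}
where
\[
\Gamma(x,z,p,\zeta)=\big(L_z[p]+DL_z[\zeta]+DL_x\big)p-L\big(\Lambda_z[p]\zeta+f_zp\big).
\]
Set $H(x,z,p)=\Gamma(x,z,p,-\Lambda^{-1}(p+f))$. This function vanishes for $p=0$. It is continuous, and so are its first derivatives in $(z,p)$.

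\emph{Step 2: a fixed-point map.} Let $\varepsilon=\|z_0\|_{H^2}$, so that $\|p_0\|_{H^1}+|a(0)|+|b(0)|\leq C\varepsilon$. For $\Theta\geq1$ and $T\leq1$, let $\mathcal S$ be the set of all $p\in H^1(\Omega_T)$ such that
\[
p(\cdot,0)=p_0,\qquad \|p(t)\|_{H^1}+\|p_t(t)\|\leq\Theta\varepsilon\quad\text{for almost every }t.
\]
This set is convex, and it is nonempty for large $\Theta$. It is closed under uniform convergence, by weak compactness. It is bounded in $\mathcal C^{1/2}(\Omega_T)$, by the inequality $\|\psi\|_\infty^2\leq C\|\psi\|\|\psi\|_{H^1}$. It is therefore compact in $\mathcal C(\Omega_T)$. We shall choose $\Theta$, then $T$, and then $\delta_0$ so small that $\Theta\varepsilon\leq1$ and $|z|\leq\eta_0$ for all $p\in\mathcal S$. The constants below are then independent of $\Theta$, $T$ and $\varepsilon$.

Given $p\in\mathcal S$, define $z$ by (\ref{eq-zp}) and consider the following linear problem for $r$:
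\begin{gather}
r_t+D(z,x)r_x=H(x,z,p),\qquad r(\cdot,0)=L(z_0,x)p_0,\label{eq-lin1}\\
r_1=\frac{G_0'(z_2)+l_1}{1+l_2G_0'(z_2)}\,r_2\ \text{ at }x=0,\qquad r_2=l_2r_1+(1-l_1l_2)W\ \text{ at }x=1,\label{eq-lin2}
\end{gather}
where $W=\int_0^1kp\,d\xi+\dot a+\dot b$. In terms of $\hat p=L(z,x)^{-1}r$, conditions (\ref{eq-lin2}) read
\begin{equation}\label{eq-pbc}
\hat p_1(0,t)=G_0'(z_2(0,t))\,\hat p_2(0,t),\qquad \hat p_2(1,t)=W(t).
\end{equation}
The initial value satisfies them at $t=0$, by (\ref{eq-cc}) and (\ref{eq-ab}). The coefficients in (\ref{eq-lin2}) are bounded and Lipschitz in $t$, uniformly on $\mathcal S$. In addition,
\[
\|H|_{t=0}\|\leq C\varepsilon,\qquad \|\partial_tH(x,z,p)\|_{L^2(\Omega_T)}+\|W\|_{H^1(0,T)}\leq C\Theta\varepsilon\sqrt T .
\]

Lemma~\ref{lem-transport} applies to $r_1$, and to $r_2$ after the reflection $x\mapsto1-x$. For small $T$, the outgoing traces $r_1(1,\cdot)$ and $r_2(0,\cdot)$ do not depend on the incoming ones. Computing them with constant incoming data bounds them in $H^1(0,T)$ by $C\varepsilon(1+\Theta\sqrt T)$. Conditions (\ref{eq-lin2}) then give the incoming traces, with a bound of the same form, and the lemma gives $r$. Thus (\ref{eq-lin1})--(\ref{eq-lin2}) has a unique solution, and
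\[
\hat p\in\mathcal E_T,\qquad \|\hat p\|_{\mathcal E_T}\leq C\|r\|_{\mathcal E_T}\leq C_1\varepsilon(1+\Theta\sqrt T).
\]
If $\Theta\geq2C_1$ and $T\leq\Theta^{-2}$, the map $p\mapsto\hat p$ sends $\mathcal S$ into itself.

This map is continuous. Indeed, if $p^n\to p$ uniformly in $\mathcal S$, then the coefficients and sources in (\ref{eq-lin1})--(\ref{eq-lin2}) converge uniformly. By the bounds above, every subsequence of the solutions $r^n$ has a further subsequence that converges uniformly and weakly in $H^1(\Omega_T)$, with traces converging weakly in $H^1(0,T)$. The limit solves the problem associated with $p$, so it equals $r$ by uniqueness. Schauder's theorem, by which a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point, now gives $p=\hat p\in\mathcal E_T$.

\emph{Step 3: the fixed point is a solution.} Since $r=Lp$, equations (\ref{eq-id}) and (\ref{eq-lin1}) give
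\[
LE_t=\Gamma(x,z,p,z_x-\Lambda^{-1}E)-\Gamma(x,z,p,z_x).
\]
The function $\Gamma$ is affine in its last argument, with bounded coefficients. Hence $\|E_t\|\leq C\|E\|$. As $E(\cdot,0)=0$ by the definition of $p_0$, we get $E=0$, which is (\ref{eq-z}). We have $z\in\mathcal C^1([0,T];H^1)$ by (\ref{eq-zp}), and $z_x=-\Lambda^{-1}(p+f)$ shows that $z\in\mathcal C([0,T];H^2)$. Finally, (\ref{eq-pbc}) is the time derivative of the closed-loop boundary conditions. These hold at $t=0$, and so they hold on $[0,T]$. We take $T_0=T$.
\end{proof}

\end{document}
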